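# Treatment Effects on Bounded GEV Tails with Hidden Location and Scale: The Exact Minimax Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional extreme treatment effect (CETE) is the change that a treatment causes in an individual's extreme value shape parameter. We study it when each individual contributes one outcome from a generalized extreme value (GEV) law. The individual's location and scale are hidden, vary arbitrarily within a fixed rectangle, and may drive treatment. The shape is an $s$-Hölder function of $d$ covariates, with values in a compact negative interval containing no integer. We prove that the minimax error is $n^{-s\kappa/(2s+\kappa d)+o(1)}$, where $\kappa\in(0,1)$ is given by a potential problem on the Riemann surface of the logarithm. One outcome per individual therefore gives a polynomial rate, but an arbitrarily small rectangle costs a power of $n$. If the shape interval is extended to reach zero, no polynomial rate is possible. For a constant shape, a rational null value can be tested at distance $n^{-1/2+o(1)}$, while almost every null value requires a polynomially larger distance.

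## 1 Introduction

A treatment can improve the average outcome while making the worst outcomes more likely. Aloui, Hasan, Ng, Pajic and Tarokh (2026) measure this risk through the GEV shape parameter. They define the CETE as the difference between an individual's shapes under treatment and under control.

Their consistency theorem takes location and scale as known. It also needs individuals with similar covariates to have similar outcome distributions, so that neighbours can stand in for replicates. They regard this as their main limitation, and suggest that removing it takes several outcomes per individual.

We show that one outcome suffices for GEV laws with negative, non-integer shape, and we determine the price. Here each individual's outcome has a finite upper endpoint. When the endpoints are hidden, the tail index of the observed data need not be the individual shape.

**Motivating Example.** Suppose that a severity score has shape $-1/2$ for every patient. Untreated patients share one ceiling. A drug leaves every patient's shape and scale unchanged, but spreads the ceilings uniformly over a short interval. The probability of falling within $\epsilon$ of the highest ceiling is then of order $\epsilon^2$ among controls and $\epsilon^3$ among the treated. A consistent tail index estimator reports a change from $-1/2$ to $-1/3$, although no patient's shape has changed.

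We recover the shape from a contour integral of the analytically continued distribution function. Location cancels from this integral, scale affects only its modulus, and its phase gives the shape (Proposition 3.5). Theorem 3.7 shows that this identity yields the best possible exponent. The matching lower bound holds even in a randomized experiment.

**Related Work.** Extremal quantile treatment effects were studied by Zhang (2018) and Deuber et al. (2024). Recent work adds invariance to a common shift (Yu et al., 2026) and general domains of attraction (arXiv:2612.21045 and 2612.24733). These methods assume unconfoundedness and target population tails. Qi (2026) studies identifiability of a bounded tail seen through a measurement kernel.

The closest statistical model is the Weibull mixture of Heckman and Singer (1984), which has a hidden scale and a known common origin. Honoré (1990) estimated its shape, and Ishwaran (1996) found optimal rates under moment conditions. Their estimators use observations near the known origin, which is unavailable here. We know of no earlier minimax rate for this shape when the origin and the scale are both hidden.

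Several ideas are borrowed. Eliminating individual parameters by a linear functional is the principle of functional differencing (Bonhomme, 2012; Dhaene and Weidner, 2023). Reducing a rate to a modulus of continuity follows Donoho and Liu (1991). Polyanskiy, Suresh and Wu (2017) obtain minimax exponents from analytic continuation in another mixture problem. Our contour is a version of Hankel's contour for the gamma function. Our lower bound uses Hörmander's (1965) $\bar\partial$ method and the Floquet–Bloch decomposition.

## 2 Background

### 2.1 Causal inference

We observe $n$ independent copies of $(X,T,Y)$, with covariates $X\in[0,1]^d$ and treatment $T\in\{0,1\}$. The potential outcomes are $Y_0$ and $Y_1$. The case $d=0$ means that there are no covariates. Fix a constant $C_0>2$.

**Assumption 2.1 (Consistency and overlap).** We have $Y=Y_T$. For each $t$, the measure $P(X\in dx,T=t)$ has a density with values in $[1/C_0,C_0]$.

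### 2.2 Extreme value theory

The law $\mathrm{GEV}(\mu,\sigma,\xi)$ has distribution function $\exp\{-(1+\xi(y-\mu)/\sigma)_+^{-1/\xi}\}$. For $\xi<0$, put
$$\alpha=-1/\xi,\qquad b=-\mu-\alpha\sigma .$$
Then $-Y$ is a shifted Weibull variable, with survival function
$$S_{\mu,\sigma,\xi}(y)=P(Y\le -y)=\exp\Big\{-\Big(\frac{(y-b)_+}{\alpha\sigma}\Big)^{\alpha}\Big\}.$$
For a finite measure $G$ on the parameters, write $S_G=\int S_{\mu,\sigma,\xi}\,dG$.

## 3 Theoretical Framework

The results of this section are proved in the Appendix.

### 3.1 Problem setup

Let $U$ collect all other characteristics of an individual. Fix $\mu_-<\mu_+$ and $0<\sigma_-<\sigma_+$.

**Assumption 3.1 (Individual GEV laws).** Given $(X,U,T)$,
$$Y_t\sim\mathrm{GEV}\big(\mu_t(X,U),\sigma_t(X,U),\xi_t(X)\big),$$
where $(\mu_t,\sigma_t)$ is any measurable map into $[\mu_-,\mu_+]\times[\sigma_-,\sigma_+]$.

**Assumption 3.2 (Shape).** Each $\xi_t$ has $s$-Hölder norm at most $C_0$, where $s>0$. It takes values in $[\xi_-,\xi_+]$, where $-C_0<\xi_-<\xi_+<0$. This interval contains no integer.

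Treatment may depend on $U$ in any way compatible with Assumption 2.1. Thus Assumption 3.1 is an individual-level form of the tail unconfoundedness of Aloui et al.: hidden confounders may move location and scale, but not shape.

Let $\mathcal P$ be the model defined by the three assumptions. The CETE is $\tau(x)=\xi_1(x)-\xi_0(x)$. For a fixed $p\in[1,\infty]$, its minimax error is
$$\mathcal R_n=\inf_{\hat\tau}\sup_{P\in\mathcal P}\mathbb E_P\|\hat\tau-\tau\|_{L^p[0,1]^d}.$$

### 3.2 Mathematical Motivation

Consider one arm with constant shape, and put $\ell=\frac12\log n$. Use the variable $z$ defined by $(y/(\alpha\sigma_+))^\alpha=\ell z$. An individual survival function is then $\exp\{-\ell(az+o(1))\}$, where $1\le a\le(\sigma_+/\sigma_-)^\alpha$. The data determine the mixture at $z>0$ to within about $e^{-\ell(1+z/2)}$. The next definition describes how this accuracy spreads under analytic continuation.

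Throughout, $w=u+i\theta$ and $z=e^w$. For $\rho>1$, let
$$H(z)=\max_{1\le a\le\rho}(-a\operatorname{Re}z).$$

**Definition 3.3 (The exponent).** A subharmonic function $\varphi$ of $w\in\mathbb C$ is *admissible* if
$$\varphi(w)\le H(e^w)\quad(w\in\mathbb C),\qquad \varphi(u)\le-1-e^u/2\quad(u\in\mathbb R).$$
Let $\Phi=\Phi_\rho$ be the supremum of all admissible functions. Define
$$\kappa(\rho)=-\inf_{\gamma}\max_{w\in\gamma}\Phi_\rho(w),$$
where $\gamma$ ranges over paths from $0$ to $2\pi i$.

**Proposition 3.4.** The function $\kappa$ is continuous and nonincreasing on $(1,\infty)$. Up to absolute constants,
$$\kappa(\rho)\asymp\rho^{-1/2},\qquad 1-\kappa(\rho)\asymp\Big\{\log\Big(e+\frac1{\rho-1}\Big)\Big\}^{-1/2}.$$
In particular, $0<\kappa(\rho)<1$.

### 3.3 Identifiability

Write $(y-b)^\alpha=y^\alpha(1-b/y)^\alpha$. This continues $S_G$ to the Riemann surface of $\log y$ over the region $|y|>\max|b|$.

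**Proposition 3.5 (Identifiability).** Let $G$ be a finite measure on the allowed parameters, with $|\alpha/\alpha_0-1|\le1/8$ on its support. Let $\mathcal C$ be a path over this region that arrives from infinity along $\arg y=0$ and leaves along $\arg y=2\pi/\alpha_0$. Then
$$\int_{\mathcal C}S_G(y)\,dy=I(G):=\int\sigma\,\Gamma(-\xi)\,(e^{-2\pi i\xi}-1)\,dG.$$
If the shape is constant under $G$, then $I(G)/\overline{I(G)}=-e^{-2\pi i\xi}$.

The law of $Y$ given $X=x$ and $T=t$ is such a mixture, with constant shape $\xi_t(x)$.

### 3.4 Estimation of the CETE

Let $\mathcal A$ consist of the events $\{X\in R,\ T=t,\ Y\le y\}$, where $R$ is an axis-parallel box. Put
$$\mathsf d(P,P')=\sup_{A\in\mathcal A}\big|\sqrt{P(A)}-\sqrt{P'(A)}\big|.$$

**Definition 3.6 (CETE Estimator).** Let $P_n$ be the empirical law. Choose $\hat P\in\mathcal P$ minimizing $\mathsf d(P_n,\cdot)$ to within $n^{-1/2}$, and let $\hat\tau$ be its CETE. For measurability, choose from a countable family whose observed laws are dense in Hellinger distance.

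**Theorem 3.7 (Minimax exponent).** Under Assumptions 2.1, 3.1 and 3.2,
$$\mathcal R_n=n^{-r+o(1)},\qquad r=\frac{s\kappa}{2s+\kappa d},\qquad \kappa=\kappa\big((\sigma_+/\sigma_-)^{1/|\xi_+|}\big).$$
Uniformly over $\mathcal P$, the estimator of Definition 3.6 satisfies $\|\hat\tau-\tau\|_\infty\le n^{-r+o(1)}$ with probability at least $1-1/n$. The lower bound holds even when $T$ is an independent fair coin.

For $d=0$ the rate is $n^{-\kappa/2+o(1)}$. The exponent does not depend on the width of the location interval. It is always smaller than the regression exponent $s/(2s+d)$.

**Corollary 3.8 (The Gumbel boundary).** Replace the interval in Assumption 3.2 by one with $\xi_-<0\le\xi_+$. Then $n^\epsilon\mathcal R_n\to\infty$ for every $\epsilon>0$, however small the location and scale intervals are.

Call $\xi^*$ *Diophantine* if $|k\xi^*-j|\ge ck^{-C}$ for some $c,C>0$ and all integers $j$ and $k\ge1$. Almost every real number is Diophantine. For $d=0$, let $\delta_n(\xi^*)$ be the infimum of those $\delta$ for which $\xi_1=\xi^*$ can be tested against $|\xi_1-\xi^*|\ge\delta$ with worst-case error probabilities summing to at most $1/2$.

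**Theorem 3.9 (Arithmetic of the null).** Under the assumptions of Theorem 3.7, let $d=0$ and $\xi^*\in(\xi_-,\xi_+)$. Put $\rho^*=(\sigma_+/\sigma_-)^{1/|\xi^*|}$. Then
$$\delta_n(\xi^*)=\begin{cases}n^{-1/2+o(1)},&\xi^*\text{ rational},\\ n^{-\kappa(\rho^*)/2+o(1)},&\xi^*\text{ Diophantine}.\end{cases}$$

**Remark 3.10.** The lower bounds persist if $U$ is uniform on $[0,1]$ and observed. The rates therefore also apply with no hidden variables, when location and scale are unknown measurable functions of a continuous covariate.

## 4 Computational Method

The estimator is computed from real probabilities. The contour and $\Phi$ enter only its analysis.

Fix candidate shape functions and a tolerance $\epsilon$. The condition $\mathsf d(P_n,P)\le\epsilon$ reads
$$\big(\sqrt{P_n(A)}-\epsilon\big)_+^2\le P(A)\le\big(\sqrt{P_n(A)}+\epsilon\big)^2,\qquad A\in\mathcal A.$$
These inequalities are linear in the joint law of $(X,T,\mu_T,\sigma_T)$. The method is thus a search over shapes, with an infinite-dimensional linear feasibility problem for each candidate. It needs no threshold, bandwidth or clustering. We make no claim about its running time.

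## 5 Conclusions

For GEV outcomes with negative, non-integer shape, the CETE can be learned at a polynomial rate from one outcome per individual. Location and scale need only lie in fixed compact intervals. The optimal exponent is determined by $\kappa$, and it tends to zero at the Gumbel boundary.

**Limitations.** The upper bound uses the exact GEV form, including its lower tail. It is not a result for the whole domain of attraction. The estimand is the individual shape, which can differ from the population tail index. We have no closed form for $\kappa$, do not quantify the $o(1)$ terms, and do not treat negative integer shapes. The results are asymptotic, and we report no experiments.

# Appendix

## A Theoretical Results on the Exponent

We use the following classical facts (Ransford, 1995, Chapter 3).

- **Envelopes.** Take subharmonic functions that are locally uniformly bounded above. The upper regularization of their supremum, or of the upper limit of a sequence, is subharmonic or identically $-\infty$. Regularization changes values only on a polar set. A line minus a polar set is non-thin at each point of the line, so a continuous upper bound on $\mathbb R$ survives regularization.
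- **Hartogs' lemma.** A continuous upper bound for such an upper limit holds asymptotically uniformly on compact sets.
- **Continuity principle.** A subharmonic function is continuous if its restriction to the support of its Riesz measure is continuous.
- **Maximum principle.** For a subharmonic function bounded above on a domain with non-polar boundary, the boundary point $\infty$ may be ignored.

Write $u_-=\max(-u,0)$, and let $\omega(w)=\frac2\pi\arctan(|u|/|\theta|)$ for $u<0$.

### A.1 Properties of the extremal function

**Lemma A.1.**

1. $\Phi$ is admissible, continuous and even in $\theta$, and $H-1\le\Phi\le H$.
2. With $c_\rho=3/(\rho-1)$, we have $H-\Phi\le c_\rho/|z|$ for $|\theta|\ge\pi/2$.
3. $H-\Phi\to0$ as $|\theta|/(1+u_-)\to\infty$. Also $\Phi+\omega\to0$ as $u\to-\infty$, uniformly in $\theta$.
4. If $\kappa<k<1$, the points $2\pi im$, $m\in\mathbb Z$, lie in distinct components of $\{\Phi<-k\}$.

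*Proof.* (1) The function $H-1$ is admissible. The regularization of $\Phi$ is admissible, and so equals $\Phi$. Evenness follows from symmetry.

Let $\tilde H$ equal $\min(H,-1-e^u/2)$ on $\mathbb R$ and $H$ elsewhere. It is lower semicontinuous, so $\{\Phi<\tilde H\}$ is open. Harmonic replacement on small discs shows that $\Phi$ is harmonic there. Restricted to the complement, $\Phi=\tilde H$ is both upper and lower semicontinuous. The continuity principle applies.

(2) Let $V_0=\operatorname{Re}\{c_\rho/(c_\rho\pm z)\}$, with the sign of $\operatorname{Re}z$. Let $V_1=\min\{1-2|\theta|/\pi,\ \operatorname{Re}z/c_\rho\}$ for $|\theta|\le\pi/2$, and $V_1=0$ elsewhere. Up to a multiple of $\operatorname{Re}z$, the function $H-V_0-V_1$ equals
$$\big[\,|\operatorname{Re}z|/c_\rho-V_0\big]+\big[(\operatorname{Re}z)_+/c_\rho-V_1\big].$$
Both brackets are continuous, and subharmonic off the lines $\operatorname{Re}z=0$. Across these lines the normal derivative of the first jumps upward, because $|\nabla_zV_0|\le1/c_\rho$. The second is nonnegative and vanishes on them. So both are subharmonic everywhere.

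Moreover $V_0,V_1\ge0$, and $V_0+V_1\ge1$ on $\mathbb R$. Hence $H-V_0-V_1$ is admissible. Finally, $V_0\le c_\rho/|z|$.

(3) The function $V=H-\Phi$ takes values in $[0,1]$. It is subharmonic on $\{\theta>0\}$, since $\Phi$ is harmonic there wherever $V>0$.

On the half-strip $\{-A^2<u<A,\ \theta>\pi\}$, bound $V$ by $c_\rho e^{-A}+(A-u)/(A+A^2)$ plus the harmonic measure of the base. Together with (2), this gives
$$\limsup_{\theta\to\infty}\ \sup_{u\ge0}V\le c_\rho e^{-A}+1/(1+A)$$
for every $A>0$. So for each $\eta>0$ there is $\Theta$ with $V\le\eta$ on $\{u\ge0,\ \theta\ge\Theta\}$. The maximum principle then gives
$$V\le\eta+\omega(w-i\Theta)\quad\text{on }\{u<0,\ \theta>\Theta\}.$$
For any $u_1$, it also gives $\Phi\le\rho e^{u_1}-\omega(w-u_1)$ on $\{u<u_1,\ \theta>0\}$. As $u\to-\infty$, a fixed translation changes $\omega$ by $o(1)$. These bounds and $V\le1$ prove both claims.

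(4) Let $w^*$ be the reflection of $w$ in the line $\theta=j\pi$, where $j\ge1$. The function equal to $\Phi$ below this line and to $\max\{\Phi(w),\Phi(w^*)\}$ above it is admissible. Hence reflecting a point downward across the line does not increase $\Phi$.

Suppose a path in $\{\Phi<-k\}$ joins two of the points. By symmetry, assume it starts at $2\pi im$ with $m\ge1$. Stop it when $|\theta-2\pi m|$ first equals $\pi$. Fold it downward across $\theta=2m\pi,(2m-1)\pi,\dots,2\pi$. The result joins $2\pi i$ to the line $\theta=\pi$. Together with its reflection in that line, it joins $2\pi i$ to $0$ within $\{\Phi<-k\}$. This contradicts $k>\kappa$. ∎

### A.2 Proof of Proposition 3.4

Monotonicity holds because $H$ increases with $\rho$. Every path from $0$ to $2\pi i$ meets $\{\operatorname{Re}z=0\}$, where $\Phi\ge-1$. So $\kappa\le1$.

**Lower bounds on $\kappa$.** Let $u_0<u_1$ and $D=u_1-u_0$. The maximum principle on $\{u<u_1\}\setminus(-\infty,u_0]$ gives
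$$\Phi+\operatorname{Re}z\le-1+\tfrac12e^{u_0}+(\rho-1)e^{u_1}+D^{-1/2}\operatorname{Re}\sqrt{w-u_0}.\tag{1}$$
We use the polygonal path through $0$, $u_0$, $u_0+2\pi i$ and $2\pi i$.

For $\rho$ near $1$, put $\Lambda=-\log(\rho-1)$, $u_1=\Lambda/2$ and $e^{u_0}=\Lambda^{-1/2}$. Then (1) gives $\Phi\le-1+C\Lambda^{-1/2}$ on the path. On the last segment, $\operatorname{Re}z=\Lambda^{-1/2}e^{u-u_0}$ absorbs the growth of the square root.

For general $\rho$, take $e^{u_1}=1/(8\rho)$ and $D=128$. Then $\Phi+\operatorname{Re}z\le-1/2$ on $\{u=u_0,\ |\theta|\le5\pi/2\}$. On the half-strip $\{u>u_0,\ |\theta-2\pi|<\pi/2\}$ this function is nonpositive, so it is at most $-\frac12\operatorname{Re}e^{u_0-w}$. On the last segment,
$$\Phi\le-e^u-\tfrac12e^{u_0-u}\le-c\rho^{-1/2}.$$
On the other two segments $\Phi\le-3/8$. Hence $\kappa\ge c\rho^{-1/2}$.

**Upper bounds on $\kappa$.** If $c_\rho<1$, every path crosses $\{\operatorname{Re}z=\sqrt{c_\rho},\ |\theta-2\pi|<\pi/2\}$. Lemma A.1(2) then gives $\kappa\le2\sqrt{c_\rho}$.

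By monotonicity, it remains to bound $1-\kappa$ from below when $\varepsilon=(\rho-1)/2$ is small. For a small absolute constant $c$, put $u_1=-\log\varepsilon$ and $e^{u_0}=c/\sqrt{u_1}$. Let $\zeta=(w-u_0)/(u_1-u_0)$ and
$$\Psi=\big|\operatorname{Re}\sqrt{\zeta/(2-\zeta)}\big|.$$
On $\{u\le u_1\}$, this function is subharmonic and takes values in $[0,1]$. Let $\chi(u)$ be a smooth cutoff falling from $1$ to $0$ on $[u_1-1,u_1]$. Define
$$\varphi=-2-(1+\varepsilon)\operatorname{Re}z+\sqrt{1+\varepsilon^2(\operatorname{Re}z)^2}+c\chi\Psi .$$
The square-root term is subharmonic. On $\{u_1-1\le u\le u_1\}$ its Laplacian is at least $e^{-2}2^{-3/2}$, while $\Delta(\chi\Psi)\ge-C$. So $\varphi$ is subharmonic for small $c$.

We have $\varphi\le H-1+c\chi\Psi$. On $\mathbb R$,
$$c\chi\Psi\le e^{u_0}\sqrt{(u-u_0)_+}\le e^u/2 .$$
So $\varphi$ is admissible.

Every path crosses the boundary of $\{u>u_0,\ \pi<\theta<3\pi\}$. On its horizontal sides, $\Phi\ge H-1\ge-1+e^{u_0}$. On its vertical side, as $\varepsilon\to0$,
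$$\Phi+1\ge\varphi+1\ge e^{u_0}\big(\sqrt\theta/2-\cos\theta-o(1)\big)\ge e^{u_0}/20.$$
Thus $1-\kappa\ge c/(20\sqrt{u_1})$.

**Continuity.** Let $\rho'=(1-\lambda)\rho+\lambda$ with $0<\lambda<1$. The function $(1-\lambda)\Phi_\rho-\lambda(1+\operatorname{Re}z)$ is admissible for $\rho'$. Use this where $\operatorname{Re}z\le1$, and use $\Phi_\rho\le-1$ elsewhere. This gives $0\le\kappa(\rho')-\kappa(\rho)\le2\lambda$. ∎

## B Theoretical Analysis of the Estimator

### Step 1: The contour identity and its stability

*Proof of Proposition 3.5.* Consider one component and substitute $y'=y-b$. The integrand $\exp\{-(y'/(\alpha\sigma))^\alpha\}$ is holomorphic on the surface of $\log y'$. It is bounded near $0$ and decays in sectors containing both ends of the path. Deform the path to the rays $\arg y'=0$ and $\arg y'=2\pi/\alpha$. The integral equals
$$(e^{2\pi i/\alpha}-1)\,\alpha\sigma\,\Gamma(1+1/\alpha)=\sigma\Gamma(-\xi)(e^{-2\pi i\xi}-1).$$
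Integrate over $G$. The last claim follows from $e^{-2\pi i\xi}-1=-2i\sin(\pi\xi)e^{-i\pi\xi}$. ∎

**Lemma B.1.** Let $\ell\to\infty$ along a sequence. Let $G,G'$ be measures of bounded mass on the allowed parameters, depending on $\ell$, with
$$\sup_{y\in\mathbb R}\big|\sqrt{S_G(y)}-\sqrt{S_{G'}(y)}\big|\le e^{-\ell+o(\ell)}.\tag{2}$$
Suppose there are $\alpha_\ell$, $y_\ell$ and a fixed $\rho>1$ such that, uniformly on both supports,
$$\alpha-\alpha_\ell\to0,\qquad \ell^{-1}\big(y_\ell/(\alpha\sigma)\big)^\alpha\in[1-o(1),\rho+o(1)].\tag{3}$$
Put $D(w)=(S_G-S_{G'})(y_\ell e^{w/\alpha_\ell})$. Then $|D|\le e^{\ell\Phi_\rho+o(\ell)}$ uniformly on compact sets, and
$$|I(G)-I(G')|\le e^{-\kappa(\rho)\ell+o(\ell)}.$$

*Proof.* On compact sets each component equals $\exp\{-\ell(az+o(1))\}$ with $a\in[1,\rho]$. So the subharmonic functions $\ell^{-1}\log|D|$ are at most $H+o(1)$.

On $\mathbb R$, multiplying (2) by $\sqrt{S_G}+\sqrt{S_{G'}}$ bounds them by $-1-e^u/2+o(1)$. Their regularized upper limit is therefore at most $\Phi_\rho$. Hartogs' lemma gives the first claim.

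For the second, take a nearly optimal path in Definition 3.3 and attach the rays $[0,\infty)$ and $2\pi i+[0,\infty)$. On these rays each component has modulus at most $\exp\{-(1-o(1))\ell e^{u/2}\}$. Since $y_\ell\le\ell^C$, the rays contribute at most $e^{-\ell+o(\ell)}$ to the integral of $S_G-S_{G'}$. Apply Proposition 3.5. ∎

### Step 2: The upper bound in Theorem 3.7

The class $\mathcal A$ has finite VC dimension. The relative deviation inequalities for such classes (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) give $\mathsf d(P_n,P)\le C\sqrt{\log n/n}$ with probability at least $1-1/n$.

It therefore suffices to take any sequences $P,P'\in\mathcal P$ with $\mathsf d(P,P')\le C\sqrt{\log n/n}$, and to prove
$$\Delta:=\|\xi_t-\xi_t'\|_\infty\le n^{-r+o(1)}.$$
Put $h=n^{-r/s}$ and $\ell=\frac12\log(nh^d)$. Then $e^{-\kappa\ell}=h^s=n^{-r}$.

We may assume that $\Delta/h^s$ exceeds a large constant. Over a cube of side $h$, the oscillation of $\xi_t-\xi'_t$ is at most $Ch^s$ if $s\le1$. If $s>1$, the interpolation inequality for Hölder norms bounds it by $C\Delta^{1-1/s}h$. So on some cube $Q$ of side $h$, the difference has constant sign and modulus at least $\Delta/2$.

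For a box $R\subset Q$, let $G_R$ be $h^{-d}$ times the law of $(\mu_t,\sigma_t,\xi_t)$ restricted to $\{X\in R,T=t\}$. Define $G'_R$ likewise. These measures have bounded mass and satisfy (2).

*A preliminary bound.* Under each law, $\alpha$ oscillates by at most $n^{-c}$ on $Q$. Let $\alpha_\ell$ be its smallest value on $Q$ under either law, and take $y=\ell^{1/(2\alpha_\ell)}$. One of $S_{G_Q}(y)$ and $S_{G'_Q}(y)$ is at least $e^{-C\sqrt\ell}$. By (2), so is the other, after increasing $C$. Hence $y^\alpha\le C\sqrt\ell$ on both supports, that is,
$$|\alpha-\alpha_\ell|\le C/\log\ell.$$
So (3) holds with $y_\ell=(C\ell)^{1/\alpha_\ell}$ and some constant $\rho$.

*Reading the phase.* Let $\tilde\xi$ be the Taylor polynomial of $\xi_t$ on $Q$, so that $|\tilde\xi-\xi_t|\le Ch^s$. Apply the fundamental theorem of calculus in each coordinate. It writes $e^{i\pi\tilde\xi}1_Q$ as a mixture of indicators of boxes $R\subset Q$, with bounded total variation. Also
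$$\operatorname{Re}\big[e^{i\pi\tilde\xi}\sigma\Gamma(-\xi)(e^{-2\pi i\xi}-1)\big]=2\sigma\Gamma(-\xi)\sin(\pi\xi)\sin\big(\pi(\tilde\xi-\xi)\big).$$
Under $P$ this is $O(h^s)$. Under $P'$ it has constant sign and modulus at least $c\Delta$, because the shape interval contains no integer. Lemma B.1 holds for arbitrary sequences, hence uniformly in $R$. Integrating it over the mixture and using overlap gives
$$\Delta\le Ch^s+e^{-\kappa(\rho)\ell+o(\ell)}.\tag{4}$$

*The second pass.* By (4), $\Delta\le n^{-c}$. Now (3) holds with $y_\ell=\alpha_\ell\sigma_+\ell^{1/\alpha_\ell}$ and $\rho=(\sigma_+/\sigma_-)^{1/|\xi_+|}$. Applying (4) with this $\rho$ finishes the proof. ∎

### Step 3: The upper bounds in Theorem 3.9

Reject when no null law lies within $C\sqrt{\log n/n}$ of $P_n$. It suffices to bound $\Delta$ as in Step 2, with $P$ in the null. The second pass now works with $\rho=\rho^*$, which gives $\Delta\le n^{-\kappa(\rho^*)/2+o(1)}$. There is no $h^s$ term when $d=0$.

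Suppose further that $\alpha^*=-1/\xi^*=j/k$ is rational, and take $\alpha_\ell=\alpha^*$. Let $\alpha'$ be the index under $P'$. The shift $w\mapsto w+2\pi ij$ turns $y$ through $k$ full circles. It leaves $S_G$ unchanged. In each component of $S_{G'}$, it multiplies $v=((y-b)/(\alpha'\sigma))^{\alpha'}$ by $e^{2\pi ik(\alpha'-\alpha^*)}$.

Since $\ell|\alpha'-\alpha^*|\to0$, for fixed real $u$ we get
$$|D(u+2\pi ij)-D(u)|=(2\pi k+o(1))\,|\alpha'-\alpha^*|\int ve^{-v}\,dG'\ \ge\ |\alpha'-\alpha^*|\,e^{-2\rho^*\ell e^u}.$$
As $u\to-\infty$, both $\Phi(u)$ and $\Phi(u+2\pi ij)$ tend to $-1$, by Lemma A.1(3). Lemma B.1 therefore gives $|\alpha'-\alpha^*|\le e^{-\ell+o(\ell)}=n^{-1/2+o(1)}$. ∎

## C Lower Bounds

Fix a Diophantine $\xi^*\in(\xi_-,\xi_+)$. In this appendix
$$\alpha=-1/\xi^*,\qquad \rho=(\sigma_+/\sigma_-)^\alpha,\qquad \kappa=\kappa(\rho),\qquad v=y^\alpha=\ell z .$$

**Proposition C.1.** Let $\eta>0$ and $\ell\to\infty$. For every $|\delta|\le e^{-(\kappa+2\eta)\ell}$ there are two GEV mixtures over $[\mu_-,\mu_+]\times[\sigma_-,\sigma_+]$, with shapes $\xi^*$ and $\xi^*+\delta$, whose squared Hellinger distance is $o(e^{-2\ell})$. The bound is uniform in $\delta$, and the mixing laws are measurable in $\delta$.

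We write $A\lesssim B$ for $A\le e^{o(\ell)}B$. A quantity is *negligible* if it is $O(e^{-C\ell})$ for every $C$. Set
$$K=\lceil\ell^{3/4}\rceil,\qquad N=\lceil\ell/\sqrt{\log\ell}\rceil,\qquad N_1=\lceil\ell\log\ell\rceil .$$
Then $\ell^{CK}\lesssim1$ and $e^{CN}\lesssim1$, while $N^{-cN}$ is negligible.

### Step 1: Functions that mixtures can reproduce

Rescale the outcome so that $\alpha\sigma_+=1$. For $a\in[1,\rho]$, let $f_{a,\delta}(\cdot-b)$ be the density of $-Y$ with shape $\xi^*+\delta$, scale $\sigma_+a^{-1/\alpha}$ and origin $b$. In particular,
$$f_{a,0}(y)=\alpha a\,y^{\alpha-1}e^{-av}.$$
Functions defined for $y>0$ are extended by zero to the rest of $\mathbb R$.

Cover $[1,\rho]$ by finitely many short subintervals $I_j$, with $1\in I_1$ and consecutive ones overlapping in an interval. Choose $b_j$ and $\epsilon>0$ so that the location lies in $[\mu_-,\mu_+]$ whenever $a\in I_j$, $|b-b_j|\le\epsilon$ and $|\delta|\le\epsilon$. Define probability densities
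$$\phi(b)\propto(1-b^2/\epsilon^2)_+^{N_1},\qquad g_0(a,b)\propto\sum_j1_{I_j}(a)\,\phi(b-b_j),\qquad p_\delta=\iint f_{a,\delta}(\cdot-b)\,g_0\,da\,db .$$
Leibniz's rule gives $|\phi^{(k)}|\le(2N_1/\epsilon)^k(1-b^2/\epsilon^2)^{-k}\phi$. Hence, for $k\le CN$,
$$|\phi^{(k)}|\le(CN_1)^k\phi\ \text{ on }|b|\le\epsilon/2,\qquad \phi^{(k)}\text{ is negligible elsewhere.}\tag{5}$$

Say that a function has *cost* $B$ if it lies within $Be^{-4\ell}$, in $L^1$, of $\iint f_{a,0}(\cdot-b)\,\nu\,da\,db$ for some complex $\nu$ with $|\nu|\le Bg_0$. Costs are subadditive and homogeneous. Taking real parts does not increase them.

**Lemma C.2.** Let $A$ be entire with $|A(v)|\le(1+|v|)^{CK}e^{H(v)}$. For $k\le K$ and every $j$, the function $[y^{\alpha-1}A(v)]*\phi^{(k)}(\cdot-b_j)$ has cost $e^{o(\ell)}$.

*Proof.* We first reproduce the bracket by a scale mixture with one origin, and then move its pieces to permitted origins.

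*Scale mixture.* With $\epsilon_0=\ell^{-4}$ we have $|A(v)|\lesssim e^{H(v)+\epsilon_0|v|}$. Pólya's representation by the Borel transform (Boas, 1954, §5.3) gives
$$A(v)=\oint e^{-av}\beta(a)\,da.$$
The contour lies at distance $2\epsilon_0$ from $[1,\rho]$. Bounding the Laplace integral that defines $\beta$ gives $|\beta|\lesssim1/\epsilon_0$ on it.

The $L^1$-valued map $a\mapsto y^{\alpha-1}e^{-av}$ is holomorphic for $\operatorname{Re}a>0$. Its Legendre series on $[1,\rho]$ thus converges geometrically near that interval. Truncate at degree $\lceil\ell^2\rceil$. The error is negligible, and the normalized Legendre polynomials used are at most $\ell^C$ on the contour. So, up to a negligible $L^1$ error, $y^{\alpha-1}A(v)$ equals
$$D_\nu(y)=y^{\alpha-1}\int_1^\rho e^{-av}\nu(a)\,da,\qquad\|\nu\|_\infty\lesssim1 .$$

*Splitting.* A signed density on one interval of the cover can be replaced by a polynomial density on its overlap with a neighbour, keeping all moments of order below $N$. The sup norm grows by at most $e^{CN}$, by the growth of Legendre polynomials. Move each part of $\nu$ toward $I_j$ in this way.

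This writes $\nu$ as a density on $I_j$ plus boundedly many remainders, all with sup norm $e^{o(\ell)}$. Each remainder lives on one interval $I_{j'}$ and annihilates polynomials of degree below $N$. The part on $I_j$ has the required cost by (5).

*Moving a remainder.* Let $D$ correspond to a remainder, and put $L=\lfloor\alpha N/2\rfloor$. For $|\arg v|\le\pi/4$,
$$|D(y)|\lesssim|y|^{\alpha-1}\min\Big\{\frac{(\rho|v|)^N}{N!},\,e^{-|v|/2}\Big\}\lesssim N^{-L/\alpha}|y|^{L+\alpha-1}e^{-|v|/4}.$$
Apply Cauchy's estimate on discs of radius $cy$. The derivatives of order below $L$ vanish at $0$, and $\|D^{(L)}\|_1/L!\lesssim N^{-L/\alpha}$. Taylor's formula in $L^1$ gives, with negligible error,
$$D*\phi^{(k)}(\cdot-b_j)=\sum_{l<L}\frac{(b_{j'}-b_j)^l}{l!}\,D*\phi^{(k+l)}(\cdot-b_{j'}).$$
Now use (5), noting that $(CN_1)^l/l!\le e^{O(N\log\log\ell)}\lesssim1$. ∎

### Step 2: Approximation at cost $e^{\kappa\ell}$

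**Lemma C.3.** Let $q$ be a fixed function, real for $y>0$ and holomorphic on the surface of $\log y$, with
$$|q(y)|\le C|y|^{\alpha-1}(1+|v|)^C(1+|\log v|)^Ce^{H(v)}.$$
For every $\eta>0$, every $j$ and all large $\ell$, the function $q*\phi(\cdot-b_j)$ is the sum of a function of cost $e^{(\kappa+\eta)\ell}$ and a real function $R$ with
$$\int R^2/p_0\le e^{2(\kappa+\eta-1)\ell}.$$

*Proof.* We prove this with $7\eta$ in place of $\eta$, assuming $\kappa+7\eta<1$.

**(a) Integrating $K$ times.** Choose a polynomial $Q$ of degree below $K$ such that
$$q_1=q-y^{\alpha-1}Q(v)e^{-v}$$
has vanishing moments of orders $0,\dots,K-1$. To see that this is possible, note that
$$\int_0^\infty y^{k+\alpha-1}v^le^{-v}\,dy=\alpha^{-1}\Gamma(1+k/\alpha)\,(1+k/\alpha)_l,$$
where $(\cdot)_l$ is the rising factorial. Finding $Q$ is therefore polynomial interpolation at $K$ equally spaced points. Its coefficients are $e^{O(K\log K)}$.

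Define
$$g(y)=\int_0^y\frac{(y-y')^{K-1}}{(K-1)!}\,q_1(y')\,dy',$$
so that $g^{(K)}=q_1$. Let $\pi_m(y)$ be the same integral taken over the whole ray $\arg y'=2\pi m/\alpha$. It is a polynomial in $y$, and $\pi_0=0$. From now on we regard these as entire functions of $w$.

**(b) Cutting off.** By Lemma A.1(3), choose $\Theta\ge1$ with $H-\Phi\le\eta$ for $|\theta|\ge\Theta(1+u_-)$. Let $\chi$ be a Lipschitz cutoff equal to $1$ for $|\theta|\le\Theta(1+u_-)$ and to $0$ for $|\theta|\ge2\Theta(1+u_-)$.

Let $\Omega_m$ be the component of $\{\Phi<-\kappa-\eta\}$ containing $2\pi im$. These components are disjoint by Lemma A.1(4), and $\mathbb R\subset\Omega_0$. Each $\Omega_m$ contains the valley
$$W_m=\{|\theta-2\pi m|<\pi/2,\ \operatorname{Re}z>\kappa+3\eta\}.$$
Only the valleys with $|m|\le M$ meet the support of $\chi$, for some fixed $M$.

Let $\vartheta$ be a smooth cutoff equal to $1$ below $-\kappa-3\eta$ and to $0$ above $-\kappa-2\eta$. Put
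$$\tilde g=g-\vartheta(\Phi)\sum_{0<|m|\le M}1_{\Omega_m}\pi_m .$$
By continuity of $\Phi$, each factor $\vartheta(\Phi)1_{\Omega_m}$ locally equals either $\vartheta(\Phi)$ or $0$.

The correction vanishes for sufficiently negative $u$. Indeed, $\Phi+\omega\to0$ there, so any point with $\Phi\le-\kappa-2\eta$ is joined vertically to $\mathbb R$ inside $\{\Phi<-\kappa-\eta\}$.

Let $J=\lfloor(K-1)/\alpha\rfloor-2$ and $\Pi=|z|^{J+2}(1+|z|)^{C_1K}$, with $C_1$ large. Below, $H$ means $H(z)$. On the support of $\chi$ we have three bounds:

- $|g|\lesssim\Pi\max(1,e^{\ell H})$, by radial integration;
- $|\pi_m|\lesssim\Pi$ wherever the correction is active, since $|z|\ge c$ there;
- $|g-\pi_m|\lesssim\Pi e^{\ell H}$ on $W_m$, by integrating along $v+[0,\infty)$.

Outside the valleys, $H\ge-\kappa-3\eta$. Therefore, on the support of $\chi$,
$$|\tilde g|\lesssim\Pi\,e^{\ell(H+\kappa+3\eta)}.$$
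Where $\nabla\chi\ne0$ we have $H\le\Phi+\eta$. Where $\vartheta'(\Phi)\ne0$ we have $\Phi\ge-\kappa-3\eta$. Hence
$$|\bar\partial(\chi\tilde g)|\lesssim(1+|\nabla\Phi|)\,\Pi\,e^{\ell(\Phi+\kappa+4\eta)}.\tag{6}$$
Since $\Phi$ is subharmonic and $|\Phi|\le1+\rho|z|$, Caccioppoli's inequality bounds $\int|\nabla\Phi|^2$ over a unit square by $C(1+|z|)^2$.

**(c) Restoring analyticity.** We use Hörmander's (1965) theorem in the following form. Let $\varphi_0$ be subharmonic on $\mathbb C$, and let $\varphi_1$ be smooth with $\Delta\varphi_1>0$. If the right side below is finite, then $\bar\partial\psi=f$ has a solution with
$$\int|\psi|^2e^{-\varphi_0-\varphi_1}\le C\int\frac{|f|^2}{\Delta\varphi_1}\,e^{-\varphi_0-\varphi_1},$$
where $C$ is absolute.

Take $f=\bar\partial(\chi\tilde g)$, $\varphi_0=2\ell\Phi$ and $\varphi_1=2Ju+2C_1K\log(1+|z|^2)$. Then $\Delta\varphi_1\ge|z|^2/(1+|z|^2)^2$. The weight remaining after (6) is $|z|^2(1+|z|)^{6-2C_1K}$, which is integrable on the support of $\chi$.

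With $B=e^{(\kappa+4\eta)\ell}$, the entire function $F=\chi\tilde g-\psi$ thus satisfies
$$\int|F-\chi\tilde g|^2e^{-2\ell\Phi-\varphi_1}\lesssim B^2,\qquad \int|F|^2e^{-2\ell H-\varphi_1}\lesssim B^2.\tag{7}$$

By continuity and Lemma A.1(3), there is a fixed radius such that $\Phi\le-1-e^u/2+\eta$ on the disc of that radius about each real $u\le\log10$. These discs lie in $\Omega_0$, so $\chi\tilde g=g$ on them. The mean value inequality gives
$$|g-F|\lesssim B\,e^{(\eta-1)\ell}\,z^Je^{-v/2},\qquad \theta=0,\quad 0<z\le10.\tag{8}$$

**(d) Decomposing into single-valued functions.** Apply the mean value inequality on discs of radius $1/(\ell(1+|z|))$ about the points $w+2\pi im$. The second bound in (7) gives
$$\Big(\sum_m|F(w+2\pi im)|^2\Big)^{1/2}\lesssim B|z|^J(1+|z|)^{CK}e^{\ell H}.$$
For $\beta\in[J-1,J]$, define
$$E_\beta(z)=\sum_m e^{-\beta(w+2\pi im)}F(w+2\pi im).$$
By Parseval's identity this is holomorphic with values in $L^2(d\beta)$. It is $2\pi i$-periodic in $w$ and bounded near $z=0$, so it is entire in $z$. Moreover,
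$$\|E_\cdot(z)\|_2\lesssim B(1+|z|)^{CK}e^{\ell H},\qquad F=\int_{J-1}^Jz^\beta E_\beta(z)\,d\beta.\tag{9}$$

**(e) Using irrationality.** Put $J'=\lfloor J/4\rfloor$ and $K'=\lceil\sqrt\ell\rceil$. For $0<\zeta\le1$, interpolate $\beta\mapsto\zeta^\beta$ at the nodes
$$\lambda=l+\operatorname{frac}(k/\alpha),\qquad |l-J|\le J',\quad 0\le k<K'.$$
There are $n_*=K'(2J'+1)\asymp\ell^{5/4}$ nodes. For $\beta\in[J-1,J]$, Lagrange's remainder is at most
$$(J'+2)^{n_*}\frac{|\log\zeta|^{n_*}\zeta^{3J/4}}{n_*!}\le\Big(\frac{4(J'+2)}{3J}\Big)^{n_*},$$
which is negligible.

To bound a Lagrange coefficient $\prod_{\lambda'\ne\lambda}(\beta-\lambda')/(\lambda-\lambda')$, group its factors by $k$. Each group contributes at most $((J'+2)!)^2$ to the numerator.

In the denominator, the nearest node of the group is either omitted or at distance at least $\ell^{-C}$, because $1/\alpha$ is Diophantine. The other distances are at least $\frac12,1,\dots,J'$. Their product is at least
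$$(2J')!/4^{J'}\ge(J'!)^2/(2J'+1).$$
So each coefficient is at most $\ell^{CK'}\lesssim1$.

Take $\zeta=z/10$ and substitute the interpolant in (9). Every node has the form $l'+k/\alpha$ with an integer $l'\in[1,2J]$. We obtain
$$\tilde F(y)=\sum_{k<K'}y^{k+\alpha}A_k(v),\qquad |A_k(v)|\lesssim B(1+|v|)^{CK}e^{H(v)},$$
with each $A_k$ entire. The difference $F-\tilde F$ is negligible on $0<z\le10$.

For real $v>10\ell$, both $g$ and $\tilde F$ are $\lesssim B(1+v)^{CK}e^{-v}$. Consequently, on the real line,
$$g=\tilde F+R_0+e_0,\qquad R_0=(g-F)1_{\{0<z\le10\}},\qquad\|e_0\|_1\le e^{-7\ell}.$$

**(f) Differentiating back.** We have
$$\partial_y^{k+1}\big[y^{k+\alpha}A_k(v)\big]=y^{\alpha-1}\tilde A_k(v),\qquad \tilde A_k=\prod_{l=0}^k(\alpha+l+\alpha v\partial_v)A_k .$$
No boundary terms arise at $0$. By Cauchy's estimate, $\tilde A_k$ obeys the same type of bound as $A_k$. Hence
$$q*\phi=[y^{\alpha-1}Q(v)e^{-v}]*\phi+\sum_{k<K'}[y^{\alpha-1}\tilde A_k(v)]*\phi^{(K-k-1)}+(R_0+e_0)*\phi^{(K)} .$$
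Translate by $b_j$ and take real parts. By Lemma C.2 and (5), everything has cost $e^{o(\ell)}B$ except a term $R$ with $|R|\lesssim|R_0|*\phi(\cdot-b_j)$.

Write $p_0(\cdot+b_j)=\bar f*\phi$, where $\bar f$ is the base mixture before smoothing by $\phi$. For $0<v\le10\ell$,
$$\bar f(y)\ge e^{-o(\ell)}y^{\alpha-1}e^{-v}.$$
For $v\le\sqrt\ell$, this follows from the components in $I_j$. For larger $v$, use the components in $I_1$ with $a\le1+1/\ell$, and note that $(y+O(1))^\alpha=v+o(\ell)$.

Cauchy–Schwarz and (8) now give
$$\int\frac{R^2}{p_0}\lesssim\int\frac{|R_0|^2}{\bar f}\lesssim B^2e^{2(\eta-1)\ell}.\qquad∎$$

### Step 3: Proof of Proposition C.1

The map $\delta\mapsto f_{a,\delta}$ is smooth in $L^1$, uniformly in $a$. Each derivative at $0$ is $f_{a,0}$ times a polynomial in $v$ and $\log v$. Choose a fixed integer $L_0>4/\kappa$. Taylor's formula gives
$$p_\delta=p_0+\sum_j\sum_{l=1}^{L_0}\delta^l\,q_{jl}*\phi(\cdot-b_j)+O_{L^1}(e^{-4\ell}),$$
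where each $q_{jl}$ is fixed and satisfies the hypothesis of Lemma C.3.

Apply that lemma to every term. We get $p_\delta=\tilde p+R+e_1$, where
$$\tilde p=\iint f_{a,0}(\cdot-b)(g_0+\nu)\,da\,db,\qquad |\nu|\le Ce^{-\eta\ell}g_0,$$
$$\int R^2/p_0\le Ce^{-2(1+\eta)\ell},\qquad \|e_1\|_1\le e^{-3\ell}.$$
Here $\nu$ is real and polynomial in $\delta$. For large $\ell$, we have $g_0+\nu\ge g_0/2$, so $\tilde p$ is a nonnegative mixture with $\tilde p\ge p_0/2$. Separating the sets $\{|R|\ge|e_1|\}$ and $\{|R|<|e_1|\}$ gives
$$\int(\sqrt{p_\delta}-\sqrt{\tilde p})^2\le\int\frac{(R+e_1)^2}{p_\delta+\tilde p}\le8\int\frac{R^2}{p_0}+2\|e_1\|_1=o(e^{-2\ell}).$$
Normalizing $\tilde p$ to have mass one at most doubles $\|\sqrt{p_\delta}-\sqrt{\tilde p}\|_2$. ∎

### Step 4: The statistical lower bounds

**Theorem 3.7.** Let $X$ be uniform and $T$ an independent fair coin, and fix the control arm. With $\kappa$ as in this appendix, put $r^*=s\kappa/(2s+\kappa d)$. Divide $[0,1]^d$ into cubes of side $h\asymp n^{-r^*/s}$, and set $\ell=\frac12\log(nh^d)$.

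In each cube place a rescaled smooth bump $\delta(x)$ of height $e^{-(\kappa+2\eta)\ell}=o(h^s)$. For $d=0$, use one constant bump. Separately in each cube, let $\xi_1(x)$ be either $\xi^*$ or $\xi^*+\delta(x)$, with the corresponding mixture from Proposition C.1. A uniform $U$, independent of $(X,T)$, generates the mixing laws. All these hypotheses lie in $\mathcal P$ for large $n$.

Changing one cube changes the $n$-sample law by $nh^d\,o(e^{-2\ell})=o(1)$ in squared Hellinger distance. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that any estimator misclassifies a constant fraction of the cubes on average. Its $L^1$ error is at least $ce^{-(\kappa+2\eta)\ell}\ge cn^{-r^*-\eta}$.

Let $\eta\downarrow0$, and let $\xi^*\uparrow\xi_+$ through Diophantine values. Continuity of $\kappa$ gives $\mathcal R_n\ge n^{-r-o(1)}$. ∎

**Corollary 3.8.** Apply the lower bound to shape subintervals of $(\max(\xi_-,-1),0)$ whose right endpoints tend to zero. Then $\rho\to\infty$, so $\kappa(\rho)\to0$ by Proposition 3.4. ∎

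**Theorem 3.9.** For Diophantine $\xi^*$, apply Proposition C.1 with $\ell=\frac12\log n$. For rational $\xi^*$, keep the endpoint and scale fixed and change only the shape. This is a regular Weibull family, so a change of $o(n^{-1/2})$ cannot be detected. ∎

**Remark 3.10.** Divide $[0,1]$ into $m$ equal bins, and draw independent uniform variables $U^{(1)},\dots,U^{(m)}$ once. In the location and scale functions of each hypothesis, replace $U$ by $U^{(\lceil mU\rceil)}$. This defines a prior on the model with the same CETE.

Two sampled individuals share a bin with probability at most $n^2/m$. Outside that event, the sample can be coupled with the original one, augmented by independent uniform variables that carry no information. Let $m\to\infty$. ∎
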